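# Sparse Total Least Squares Attains the Minimax Threshold for Support Recovery under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparse total least squares (TLS) problem asks for the $s$ columns of a noisy matrix that, together with the noisy right hand side, are closest to linear dependence. We find how many equations are needed for these columns to be the true support, and prove that no method needs asymptotically fewer in the worst case. The noise is white and Gaussian, with the same unknown variance in all entries. The clean matrix is deterministic or has correlated Gaussian columns. It has to satisfy only a spectral gap condition, implied by a lower restricted isometry bound of order a large multiple of $s$. The threshold is explicit, including its constant, and holds for every $s\le n/2$ as the number $n$ of columns grows, at a fixed ratio between gap and noise variance. Least squares selection does not share this property: once $s$ exceeds a constant, it fails for some nearly white Gaussian matrices, however many equations are given. Under an additional upper isometry bound, a polynomial-time greedy algorithm solves the sparse TLS problem exactly, with high probability, when the number of equations exceeds the threshold by a large enough constant factor.

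*Keywords:* Total least squares, errors in variables, support recovery, minimax threshold, greedy algorithms

*AMS classification:* 15A06, 62J05, 94A12

## 1. Introduction

Let $Ax=b$ be a linear system with $A\in\mathbb R^{m\times n}$ and a solution having $s$ nonzero elements. Only noisy copies $\hat A$ and $\hat b$ are available, and we want the support of $x$. The sparse least squares (LS) answer ignores the noise in the matrix and solves

$$\min_{|\mathcal I|=s}\ \min_y\ \|\hat b-\hat A_{\mathcal I}y\|,\tag{1}$$

where $\hat A_{\mathcal I}$ contains the columns indexed by $\mathcal I$. The sparse total least squares (TLS) answer corrects both sides of the system as little as possible, which leads to

$$\min_{|\mathcal I|=s}\ \sigma_{\min}([\hat b\ \ \hat A_{\mathcal I}]).\tag{2}$$

Sparse TLS was introduced, with an $\ell_1$ penalty, in [1]. Problem (2) was analyzed by Dumitrescu [2], who showed that (1) and (2) select the same support if the relative LS residual is below a bound, itself at most $s^{-1/2}$. From this and from experiments with matrices having independent entries, he recommended finding the support with an LS method and using TLS only for the coefficients. This leaves open whether a dedicated TLS selection is ever needed, and how well it works when the noise does not vanish as $s$ grows.

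The statistical literature gives partial answers. Estimators correcting for matrix noise appear in [3, 4, 5], and minimax rates of estimation in [5]. Chen and Caramanis [6] prove that orthogonal matching pursuit recovers the support without knowing the noise level, provided that the entries of $A$ are independent. For correlated columns, the uncorrected Lasso can select wrongly [7]. The support guarantees for corrected methods [7, 8, 9] take the noise covariance as an input and do not identify sharp constants. For a noiseless matrix, the limits of support recovery have been studied in detail [10, 11, 12]. We are not aware of an earlier optimality theorem for the support given by (2).

We make three contributions. The main one, in Section 2, is that (2) is asymptotically minimax optimal under white Gaussian noise. Let $\gamma$, kept fixed, be the ratio between a restricted spectral gap of $[b\ A]$ and the noise variance. Let $\beta$ be a lower bound for the nonzero $|x_i|/\sqrt{1+\|x\|^2}$. Define $m_*=\max\{m_1,m_2\}$, where

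$$m_1=\frac{2(1+\gamma)}{\gamma^2\beta^2}\left(\sqrt{\log n}+\sqrt{\log s}\right)^2,\qquad m_2=\frac{2s\log(n/s)}{\log(1+\gamma s\beta^2)-\dfrac{\gamma s\beta^2}{1+\gamma}}.\tag{3}$$

With $(1+\varepsilon)m_*$ equations, (2) recovers the support with probability tending to one. This holds for every deterministic or Gaussian matrix that has the gap on supports of size $Ks$, where $K$ depends only on $\varepsilon$ and $\gamma$. With $(1-\varepsilon)m_*$ equations, every method fails on some system of this class.

Second, Section 2.4 shows that LS selection cannot replace (2) when $s$ is large, even for nearly uncorrelated columns. Third, Section 3 gives a greedy algorithm that, under a two-sided isometry bound, finds the exact solution of (2) from a constant multiple of $m_*$ equations.

## 2. When does the sparse TLS solution have the true support?

### 2.1. Assumptions and definitions

The data are $\hat A=A+E$ and $\hat b=Ax+f$, where the entries of $E$ and $f$ are independent $N(0,\varsigma^2/m)$. We allow two kinds of dictionary.

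* A *fixed* dictionary is any deterministic $A$. We put $\Sigma=A^TA$.
* A *Gaussian* dictionary has independent $N(0,\Sigma/m)$ rows, independent of the noise.

The support $S$ of $x$ has size $1\le s\le n/2$, and

$$|x_i|\ge\beta\sqrt{1+\|x\|^2},\qquad i\in S.\tag{4}$$

In particular $s\beta^2<1$. We number the columns of $Z=[\hat b\ \hat A]$ from $0$ to $n$ and put

$$v=\frac{1}{\sqrt{1+\|x\|^2}}\begin{bmatrix}-1\\x\end{bmatrix},\qquad \Gamma=[x\ \ I]^T\,\Sigma\,[x\ \ I].$$

Thus $\Gamma$ is the (expected) Gram matrix of $[b\ A]$, and $\Gamma v=0$. For $J\subset\{1,\dots,n\}\setminus S$, let $\mathcal V_J$ be the space of vectors orthogonal to $v$ and supported in $\{0\}\cup S\cup J$. Let $\mathcal V^k$ be the union of the $\mathcal V_J$ with $|J|\le k$. Note that $\mathcal V^0$ is a subspace of dimension $s$. Our only assumption on the dictionary is the gap condition

$$d^T\Gamma d\ge\gamma\varsigma^2\|d\|^2,\qquad d\in\mathcal V^{Ks}.\tag{5}$$

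We denote by $\mathcal C_K$ the class of systems satisfying (4) and (5).

Condition (5) follows from the left half of the restricted isometry property (RIP)

$$\gamma\varsigma^2\|y\|^2\le y^T\Sigma y\le L\gamma\varsigma^2\|y\|^2,\qquad \|y\|_0\le(K+1)s.\tag{6}$$

Indeed, add to $d$ the multiple of $v$ that cancels its entry $0$. This preserves $d^T\Gamma d$ and does not decrease $\|d\|$.

All limits are for $n\to\infty$ with $\gamma$ fixed. The numbers $m,s,\beta,\varsigma$ and the system may depend on $n$ in any way. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the systems considered. The letters $c,C$ denote positive constants depending only on the fixed parameters.

A common scaling of the data does not affect (1) or (2), so in the proofs we take $\varsigma^2=\eta:=1/(1+\gamma)$. Then $G:=\mathbb E\,Z^TZ=\Gamma+\eta I$ satisfies

$$Gv=\eta v,\qquad G\succeq\eta I,\qquad d^TGd\ge\|d\|^2\quad(d\in\mathcal V^{Ks}).\tag{7}$$

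Put $a_n=\sqrt{2\log n}$, $a_s=\sqrt{2\log s}$ and $\Delta(p)=\log(1+\gamma p)-(1-\eta)p$. The function $\Delta$ is increasing and concave on $[0,1]$, with $\Delta(0)=0$ and $\Delta'(0)=(1-\eta)^2/\eta$. In this notation,

$$m_1=\frac{(a_n+a_s)^2}{\Delta'(0)\beta^2},\qquad m_2=\frac{2s\log(n/s)}{\Delta(s\beta^2)}.$$

If $m\ge m_1$, then $m\beta^2\ge c\log n$ and $m\ge c\,s\log n$. In particular $s=o(m)$.

### 2.2. Technical results

The first lemma is a standard concentration bound.

**Lemma 1.** *Fix at most $e^t$ subspaces of $\mathbb R^{n+1}$, each of dimension at most $t$. With probability at least $1-4e^{-t}$, all their vectors satisfy*

$$\big|\,\|Zw\|^2-w^TGw\,\big|\le C_0\left(\sqrt{t/m}+t/m\right)w^TGw,$$

*where $C_0$ is an absolute constant.*

*Proof:* For both kinds of dictionary, $Zw$ is Gaussian with some mean $\mu$ and covariance $\sigma^2I/m$, where $\|\mu\|^2+\sigma^2=w^TGw$. Gaussian and chi-square tail bounds give the inequality for one $w$, with failure probability at most $4e^{-5t}$. In each subspace take a $1/4$-net of the unit sphere for the norm defined by $G$, with at most $9^t$ points. The maximum modulus of a quadratic form on the sphere is at most twice its maximum modulus on the net. A union bound ends the proof. ■

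In the next two lemmas $H$ is a deterministic symmetric matrix, $\langle y,z\rangle=y^THz$ and $|y|^2=\langle y,y\rangle$. We use $|\cdot|$ only on subspaces where $H$ is positive definite. Lemma 2 supplies a sparse substitute for $H^{-1}u$, similar in role to the debiasing directions of [13]. Its proof is an energy increment argument, as in [14].

**Lemma 2.** *Let $0<\rho<1$, $r=\lceil\rho^{-2}\rceil$, and assume $|d|^2\ge\|d\|^2$ on $\mathcal V^{rk}$. For every vector $u$ there is $h\in\mathcal V^{(r-1)k}$ such that $|h|\le\|u\|$, $\langle h,d\rangle=u^Td$ on $\mathcal V^0$, and*

$$|\langle h,d\rangle-u^Td|\le\rho\|u\|\,|d|,\qquad d\in\mathcal V^k.$$

*Proof:* For $|J|\le rk$, let $h_J\in\mathcal V_J$ satisfy $\langle h_J,d\rangle=u^Td$ on $\mathcal V_J$. Then $|h_J|\le\|u\|$. For $J\subset J'$ we have $|h_{J'}-h_J|^2=|h_{J'}|^2-|h_J|^2$.

Start from $J_0=\emptyset$. Obtain $J_{l+1}$ by adding to $J_l$ at most $k$ indices, chosen to maximize $|h_{J_{l+1}}|$. For some $l<r$, the squared norm grows by at most $\|u\|^2/r$ in this step. Take $h=h_{J_l}$. If $d\in\mathcal V_J$ and $|J|\le k$, then $u^Td-\langle h,d\rangle=\langle h_{J_l\cup J}-h,d\rangle$, and the Cauchy–Schwarz inequality applies. ■

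The next lemma is the core of the argument. A wrong support omits a set $D\subset S$ and includes a set $J$ of false columns. A direct union bound over the pairs $(D,J)$ loses the constant in (3). We avoid it by splitting $D$ into a part that is almost determined by $J$ and a part that barely interacts with $J$.

**Lemma 3.** *For $0<\varepsilon\le1$ there are an integer $r$ and a constant $c>0$ such that the following holds for large $n$ and all $1\le k\le s$. Let $\ell$ be a centered Gaussian linear functional, and assume*

$$\|d\|^2\le|d|^2,\qquad \operatorname{Var}\ell(d)\le|d|^2,\qquad d\in\mathcal V^{rk}.$$

*Let $\hat d$ minimize $q(d)=|d|^2+2\ell(d)$ over $\mathcal V^0$, and put $B=(1+\varepsilon)(a_n+a_s)$. With probability at least $1-n^{-ck}$, the inequality*

$$q(d)-q(\hat d)\ge c\,(1+|d-\hat d|^2)\tag{8}$$

*holds for every $d\in\mathcal V^k$ such that $-\operatorname{sign}(v_i)d_i\ge B$ on some set $D\subset S$ of size $k$.*

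*Proof:* Take $\rho=\varepsilon/200$ and $r=\lceil\rho^{-2}\rceil$. Let $P$ be the $H$-orthogonal projection on $\mathcal V^0$. Write $\tilde z=z-Pz$ and $\tilde{\mathcal V}_J=\{\tilde z:z\in\mathcal V_J\}$. It suffices to consider sets $J$ of size $k$, for which $\dim\tilde{\mathcal V}_J=k$. For $z\in\mathcal V^{rk}$,

$$q(z)-q(\hat d)=|z-\hat d|^2+2\ell(\tilde z),\qquad |z-\hat d|\ge|\tilde z|.\tag{9}$$

For $U\subset S$ with $|U|\le k$, let $u_U$ have entries $-\operatorname{sign}(v_i)$ on $U$ and zero elsewhere. Let $h_U$ be given by Lemma 2 for $u_U$, and put $g_U=Ph_U$. Both $h_U$ and $g_U$ have $H$-norm at most $\sqrt{|U|}$, and both represent $u_U$ exactly on $\mathcal V^0$.

*Splitting $D$.* We claim that for each $J$ there is a deterministic family $\mathcal F_J$ of at most $C^k$ subsets of $S$, of size at most $k$, with the following property. For every $y\in\tilde{\mathcal V}_J$ and every $D\subset S$ of size $k$, there is a partition $D=U\cup W$ with $U\in\mathcal F_J$ and

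$$\|y_W\|\le2\rho\|y\|,\qquad |\langle h_U,g_W\rangle|\le2\rho k.\tag{10}$$

Let $T(z)$ index the $rk$ entries of $z_S$ of largest modulus, with $T(z)=S$ if $s\le rk$. Any $k$ entries of $z_S$ outside $T(z)$ have Euclidean norm at most $\rho\|z\|$. Fix a $\rho$-net of the Euclidean unit sphere of $\tilde{\mathcal V}_J$, with at most $(3/\rho)^k$ points. Let $y'$ be a net point nearest to $y/\|y\|$ (any net point if $y=0$), and define

$$U_0=D\cap T(y'),\qquad U_{l+1}=U_l\cup\big(D\cap T(g_{U_l})\big).$$

Take $U=U_l$ for the first $l$ with $|U_{l+1}\setminus U_l|\le\rho^2k$. Then $l\le r$.

The set $W=D\setminus U$ avoids $T(y')$, which gives the first inequality in (10). For the second, note that $\langle h_U,g_W\rangle=\langle g_U,g_W\rangle=u_W^Tg_U$. At most $\rho^2k$ indices of $W$ lie in $T(g_U)$, and they contribute at most $\rho\sqrt k\,\|g_U\|\le\rho k$. The other indices contribute at most $\sqrt k\,\rho\|g_U\|\le\rho k$.

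Finally, $U$ is specified by a net point and at most $r+1$ successive choices. Each choice is a subset of a set of size at most $rk$ that is determined by the previous choices. So there are at most $(3/\rho)^k2^{rk(r+1)}$ possibilities for $U$. This proves the claim. We also put $\emptyset$ in $\mathcal F_J$.

*Bounding the noise.* With the stated probability, we have

$$|\ell(g_U)|,\ |\ell(h_U)|\le|U|a_s+\rho ka_n\qquad(U\subset S,\ |U|\le k),\tag{11}$$

$$|\ell(y)|\le(1+\rho)a_n\sqrt k\,|y|\qquad(y\in\tilde{\mathcal V}_J+\mathbb R\tilde h_U,\ \ |J|=k,\ U\in\mathcal F_J).\tag{12}$$

Indeed, for one set of size $j$, (11) fails with probability at most $4s^{-j}n^{-\rho^2k}$, and $\sum_j\binom sjs^{-j}\le e$. In (12) there are at most $(Cn)^k$ subspaces, each of dimension at most $k+1$. On each, the norm of $\ell$ exceeds $\sqrt{k+1}+t$ with probability at most $e^{-t^2/2}$. Taking $t=(1+\rho/2)a_n\sqrt k$ bounds the total failure probability by $(Cn^{-\rho})^k$.

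*Conclusion.* Let $d\in\mathcal V_J$ and $D$ be as in the statement. If $|d-\hat d|\ge8a_n\sqrt k$, then (9) and (12) give $q(d)-q(\hat d)\ge|d-\hat d|^2/2$, and (8) follows.

Otherwise $|\tilde d|\le8a_n\sqrt k$. Split $D$ as above with $y=\tilde d$, and put

$$\theta=B-a_s\in[(1+\varepsilon)a_n,\,3a_n],\qquad h=\theta(h_U+g_W).$$

We bound each term in the identity

$$q(d)=q(d-h)+2\langle h,d\rangle+2\ell(h)-|h|^2.$$

The component of $d-h$ that is $H$-orthogonal to $\mathcal V^0$ equals $\tilde d-\theta\tilde h_U$. So (9) and (12) give $q(d-h)\ge q(\hat d)-(1+\rho)^2ka_n^2$. By Lemma 2 and (10),

$$\langle h_U,d\rangle\ge|U|B-\rho\sqrt k\,|\tilde d|,\qquad \langle g_W,d\rangle=u_W^T(d-\tilde d)\ge|W|B-2\rho\sqrt k\,|\tilde d|.$$

Hence $\langle h,d\rangle\ge\theta k(B-24\rho a_n)$. Also, $\ell(h)\ge-\theta k(a_s+2\rho a_n)$ by (11), and $|h|^2\le\theta^2k(1+4\rho)$ by (10). Altogether,

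$$q(d)-q(\hat d)\ge k\,(\theta^2-a_n^2-195\rho a_n^2)\ge\varepsilon ka_n^2.$$

Since $|d-\hat d|^2<64ka_n^2$, this proves (8). ■

The last lemma treats fixed and Gaussian dictionaries together in a large deviation bound.

**Lemma 4.** *If $y^TGy'=0$, $t^2=y'^TGy'$ and $\theta\ge0$, then*

$$\mathbb E\exp\left\{\frac{m\theta}2\left(\frac{\|Zy\|^2}{1+\theta t^2}-\|Z(y+y')\|^2\right)\right\}\le(1+\theta t^2)^{-m/2}.$$

*Proof:* For a Gaussian dictionary, $Zy'\sim N(0,t^2I/m)$ is independent of $Zy$. Integration over $Zy'$ gives equality.

Now integrate instead over the noise, with the clean matrix $Y=[b\ A]$ given. The exponent is a sum of the same quadratic form over the rows of $Z$. The result therefore has the form $\kappa\exp\operatorname{tr}(MY^TY)$, with $\kappa$ and $M$ not depending on $Y$. It is finite because its Gaussian average is. By Jensen's inequality, its value at $Y^TY=\Gamma$ is at most its average over the Gaussian dictionary with the same $\Sigma$. This is the claim for a fixed dictionary. ■

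### 2.3. Main result

A *method* is any rule, possibly randomized, that maps the data to a support. It may use $s,\beta,\gamma$ and $\varsigma$, whereas (2) uses only $s$.

**Theorem 5.** *Fix $\gamma>0$ and $0<\varepsilon<1$, and let $m_*=\max\{m_1,m_2\}$ be given by (3).*

*(a) There is $K=K(\varepsilon,\gamma)$ such that, if $m\ge(1+\varepsilon)m_*$, then for all systems in $\mathcal C_K$, with fixed or Gaussian dictionary, $S$ is w.h.p. the unique solution of the sparse TLS problem (2).*

*(b) If $m\le(1-\varepsilon)m_*$, then for every method there is a system with Gaussian dictionary, belonging to $\mathcal C_K$ for all $K$, on which the method returns $S$ with probability $o(1)$.*

*(c) If in (b) also $s\beta^2\to0$ and $m/(s\log n)\to\infty$, then for any fixed $K$ and $L>1$ the same failure occurs for a system satisfying (4) with a fixed dictionary that has the RIP (6).*

*Proof of (a):* Let $\xi=Zv=[f\ E]v$ and $X=Z(I-vv^T)$. Then $Z=X+\xi v^T$, and $\xi\sim N(0,\eta I/m)$ is independent of $X$. Put $\hat\lambda=\sigma_{\min}^2([\hat b\ \hat A_S])$. We have $\hat\lambda\le\|\xi\|^2=\eta+o_P(1)$.

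Call a support $\mathcal I\ne S$ of size $s$ *competitive* if some $w\ne0$, supported in $\{0\}\cup\mathcal I$, satisfies

$$\|Zw\|^2\le\hat\lambda\|w\|^2.\tag{13}$$

We must show that w.h.p. there is no such support. Write $D=S\setminus\mathcal I$ and $k=|D|$.

Choose $\varepsilon_1\in(0,1)$ and $\alpha\in(\eta,1)$ such that

$$(1+\varepsilon)\frac{(\alpha-\eta)^2}{\alpha(1-\eta)^2}\ge(1+\varepsilon_1)^2.\tag{14}$$

Let $r$ be given by Lemma 3 for $\varepsilon_1$, and require $K\ge r$. Put $k_0=\min\{s,\lfloor\delta m/\log n\rfloor\}$. For a small enough constant $\delta>0$, Lemma 1 with $t=r\delta m$ and (7) show that w.h.p.

$$\|Xd\|^2\ge\alpha\|d\|^2,\qquad d\in\mathcal V^{rk_0}.\tag{15}$$

*Few errors, $1\le k\le k_0$.* Condition on a matrix $X$ satisfying (15). Let $\lambda$ be a conditional median of $\hat\lambda$. The median of a chi-square variable is below its mean, so $0\le\lambda\le\eta$. The function $\xi\mapsto\hat\lambda^{1/2}$ is 1-Lipschitz, and Gaussian concentration gives

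$$|\hat\lambda-\lambda|=O_P(m^{-1/2}).\tag{16}$$

Define

$$H=\frac{X^TX-\lambda I}{\alpha-\lambda},\qquad \sigma^2=\frac{\eta\alpha}{m(\alpha-\lambda)^2},\qquad \ell(d)=\frac{\xi^TXd}{\sigma(\alpha-\lambda)}.$$

On $\mathcal V^{rk_0}$ we have $\|d\|\le|d|$ by (15). Hence $\|Xd\|^2=(\alpha-\lambda)|d|^2+\lambda\|d\|^2\le\alpha|d|^2$, that is, $\operatorname{Var}\ell(d)\le|d|^2$. By (14), $\beta/\sigma\ge(1+\varepsilon_1)(a_n+a_s)$. So Lemma 3 applies, and w.h.p. its conclusion holds for all $k\le k_0$.

For $d\perp v$, expansion gives

$$Q(d):=\|Z(v+\sigma d)\|^2-\hat\lambda\|v+\sigma d\|^2=Q(0)+\sigma^2\big[(\alpha-\lambda)q(d)-(\hat\lambda-\lambda)\|d\|^2\big].\tag{17}$$

By the definition of $\hat\lambda$, we have $Q\ge0$ on $\mathcal V^0$.

Suppose that $\mathcal I$ is competitive. Since $\hat\lambda<\alpha$ w.h.p., (15) shows that the vector $w$ in (13) is not orthogonal to $v$. Scale it so that $w=v+\sigma d$ with $d\in\mathcal V^k$. Then $d_i=-v_i/\sigma$ on $D$, and $Q(d)\le0\le Q(\hat d)$. From (8) and (17),

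$$c(\alpha-\eta)(1+|d-\hat d|^2)\le|\hat\lambda-\lambda|\big(|d-\hat d|^2+2|d-\hat d|\,|\hat d|\big).$$

This implies $c(\alpha-\eta)\le|\hat\lambda-\lambda|(1+|\hat d|)$. The right side does not depend on $\mathcal I$. By (16) and $\mathbb E|\hat d|^2\le s$, it is $O_P(\sqrt{s/m})=o_P(1)$. So w.h.p. no support with $k\le k_0$ is competitive.

*Many errors, $k_0<k\le s$.* Now $k\log n>\delta m$, so $k\beta^2\ge p_0$ for a constant $p_0>0$. In this part $\langle\cdot,\cdot\rangle$ and $|\cdot|$ refer to $H=G$. Let $\rho>0$ be small, and require $K\ge\lceil\rho^{-2}\rceil$. The constants $C$ and $t_0$ below do not depend on $\rho$.

Let $v_D$ agree with $v$ on $D$ and vanish elsewhere. Put

$$p=\|v_D\|^2\in[k\beta^2,1),\qquad u=\frac{pv-v_D}{\sqrt{p(1-p)}}.$$

Then $u$ is a unit vector in $\mathcal V^0$. Let $h$ be given by Lemma 2 for $u$, with $s$ in place of $k$. It is nonzero because $\langle h,u\rangle=1$. Let $\Pi_D$ be the plane spanned by $v$ and $h$.

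We apply Lemma 1 twice, with $t=\sqrt{sm}$ and with $t=(s+3)\log n$. W.h.p., for all $\mathcal I$,

$$\|Zy\|^2\ge(1-\rho)|y|^2\ \text{ on }\Pi_D,\qquad \|Zy\|\le C|y|\ \text{ on }\Pi_D+\mathbb R^{\{0\}\cup\mathcal I}.\tag{18}$$

Assume (18) and $\hat\lambda\le\eta+\rho$. For each $\mathcal I$, fix a $\rho$-net of the unit sphere of $\mathbb R^{\{0\}\cup\mathcal I}$ in the norm $|\cdot|$, with at most $(3/\rho)^{s+1}$ points. If $\mathcal I$ is competitive, then by (18) and $G\succeq\eta I$ some net point satisfies

$$\|Zw\|^2\le\eta\|w\|^2+C\rho.$$

Write this point as $w=\psi v+d$ with $d\in\mathcal V^s$. Its $G$-orthogonal projection on $\Pi_D$ is $y=\psi v+\phi h/|h|$, where $\phi=\langle h,d\rangle/|h|$. Put $y'=w-y$ and $t=|y'|$, so that $|y|^2=\eta\psi^2+\phi^2=1-t^2$.

Since $w$ vanishes on $D$, we have $u^Td=\psi\sqrt{p/(1-p)}$. By Lemma 2, the number $\phi'=|\phi|+\rho$ is at least $|\psi|\sqrt{p/(1-p)}$. Therefore

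$$\eta\psi^2+\phi'^2\ge\big(\eta(1-p)+p\big)(\psi^2+\phi'^2)=\eta(1+\gamma p)(\psi^2+\phi'^2).$$

By (7), $\|w\|^2\le\psi^2+|d|^2=\psi^2+\phi^2+t^2$. Thus the net point satisfies

$$\|Zw\|^2\le\frac{1-t^2}{1+\gamma p}+\eta t^2+C\rho,\qquad \|Zy\|^2\ge(1-\rho)(1-t^2).\tag{19}$$

We also have $\|Zw\|\ge\|Zy\|-Ct$ by (18), and $p\ge p_0$. For small $\rho$, this is compatible with (19) only if $t\ge t_0$, for a constant $t_0>0$.

Fix a net point with $t\ge t_0$, and put $\theta=\gamma p/t^2\le\gamma/t_0^2$. Since $\eta\gamma=1-\eta$, the event (19) implies

$$\theta\left(\frac{\|Zy\|^2}{1+\theta t^2}-\|Zw\|^2\right)\ge-(1-\eta)p-C\rho.$$

By Lemma 4 and Markov's inequality, this event has probability at most $\exp\{-\frac m2(\Delta(p)-C\rho)\}$. Recall that $\Delta(p)\ge\Delta(k\beta^2)$.

For given $k$, the total number of net points is at most

$$2^s\binom nk(3/\rho)^{s+1}\le\exp\{k\log(n/s)+o(m)\}.$$

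By the concavity of $\Delta$,

$$2k\log(n/s)=m_2\,\frac ks\,\Delta(s\beta^2)\le\frac{m\,\Delta(k\beta^2)}{1+\varepsilon}.$$

The union bound over all $k>k_0$ is therefore at most

$$s\exp\left\{-\frac m2\left(\frac{\varepsilon\,\Delta(p_0)}{1+\varepsilon}-C\rho-o(1)\right)\right\}.$$

It tends to zero for a small enough constant $\rho$. This choice fixes $K$ and proves (a).

*Proof of (b):* Draw $S$ uniformly among the $N=\binom ns$ supports. Take $x_i=\beta/\sqrt{1-s\beta^2}$ on $S$, so that $v_i=\beta$ there. Take the Gaussian dictionary with $\Sigma=(1-\eta)(I-\beta^2\mathbf 1_S\mathbf 1_S^T)$.

Then $\Gamma=(1-\eta)(I-vv^T)$, because both sides are symmetric, annihilate $v$, and agree outside row and column $0$. So (5) holds for every $K$. The rows of $\sqrt mZ$ have covariance $G=I-(1-\eta)vv^T$, which is the negatively spiked model of sparse principal component analysis [15]. The likelihood of $S$ is proportional to

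$$\exp(-m\gamma\|Zv\|^2/2).\tag{20}$$

It suffices to show that the best average probability of success tends to zero. This probability is nondecreasing in $m$, so we take $m=\lfloor(1-\varepsilon)m_*\rfloor$. If $s$ is bounded, the concavity of $\Delta$ gives $m_2\ge(1-o(1))m_1$. Passing to subsequences, we are left with two cases.

*Case $m\le(1-\varepsilon/2)m_2$.* We use the information density argument, applied to support recovery in [11]. Let $\mathbb Q$ be the law under which the rows of $\sqrt mZ$ are independent $N(0,G_0)$, where $G_0=\operatorname{diag}(\eta(1+\gamma s\beta^2),1,\dots,1)$. It does not depend on $S$. Put $\Lambda=\log(d\mathbb P_S/d\mathbb Q)$, and let $\nu_j\in[\eta,1/\eta]$ be the eigenvalues of $G_0^{-1}G$. Under $\mathbb P_S$,

$$\mathbb E\Lambda=\frac m2\sum_j(\nu_j-1-\log\nu_j)=\frac m2\Delta(s\beta^2)\le(1-\varepsilon/2)\log N,$$

and $\operatorname{Var}\Lambda=\frac m2\sum_j(\nu_j-1)^2\le C\log N$. Hence $\Lambda\le(1-\varepsilon/4)\log N$ w.h.p. The average success probability of a method with output $\hat S$ is then at most

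$$o(1)+N^{-\varepsilon/4}\sum_S\mathbb Q(\hat S=S)=o(1).$$

*Case $m_*=m_1$ and $s\to\infty$.* Now $\beta\to0$ and $\log n=o(m)$. Maximizing (20) is the best method on average, so we show that w.h.p. another support has larger likelihood than $S$.

We can write $Z=\xi v^T+Y(I-vv^T)$, where $Y$ has independent $N(0,1/m)$ entries and is independent of $\xi$. Then $g=\sqrt m\,Y^T\xi/\|\xi\|$ is a standard Gaussian vector. Let $i\in S$ maximize $g_i$, and let $j\in\{1,\dots,n\}\setminus S$ minimize $g_j$. We have $g_i-g_j=(1+o_P(1))(a_n+a_s)$.

Exchanging $i$ and $j$ replaces $v$ by $v'=v+\beta(e_j-e_i)$, where $e_i,e_j$ are coordinate vectors. By Lemma 1, $\|Z(e_j-e_i)\|^2=2+o_P(1)$ uniformly over such pairs. Consequently

$$\begin{aligned}\frac{\|Zv'\|^2-\|Zv\|^2}{2\beta}&=\frac\beta2\|Z(e_j-e_i)\|^2-\beta\|\xi\|^2+\frac{\|\xi\|}{\sqrt m}(g_j-g_i+\beta v^Tg)\\&=(1+o_P(1))(1-\eta)\beta-(1+o_P(1))\sqrt{\eta/m}\,(a_n+a_s).\end{aligned}$$

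This is w.h.p. negative, because $m\le(1-\varepsilon)m_1$.

*Proof of (c):* Use the construction from (b) with a value $\gamma'\in(\gamma,L\gamma)$, scaled to noise level $\varsigma$. Since $s\beta^2\to0$, we can take $\gamma'$ so close to $\gamma$ that $m\le(1-\varepsilon/2)m_*(\gamma')$ for large $n$. The eigenvalues of $\Sigma$ are $(1+o(1))\gamma'\varsigma^2$. Since $s\log n=o(m)$, the proof of Lemma 1 shows that $A^TA$ satisfies (6) w.h.p. The success probability averaged over $(S,A)$ is $o(1)$. So it is $o(1)$ for some realization $(S,A)$ satisfying (6). ■

### 2.4. Comments and comparison with least squares

The two terms in (3) come from different errors. Below $m_1$ a single false column can replace a true one, and below $m_2$ the data cannot distinguish among all $\binom ns$ supports. We have $m_*\sim m_1$ if $s\beta^2\to0$, and $m_*\sim m_2$ if $\log s=o(\log n)$.

The formula for $m_1$ shows what matrix noise costs. Suppose that $A$ were known, with orthogonal columns of squared norm $\gamma\varsigma^2$, and that all the noise $f-Ex$ were moved to the right hand side. The known threshold for selecting Gaussian means [16] would then give $(a_n+a_s)^2/(\gamma\beta^2)$ equations. The value $m_1$ is larger by exactly the factor $1+1/\gamma$.

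We now return to the recommendation of [2] that the support be found by an LS method. The bias of LS under matrix noise is classical, and its effect on the Lasso is studied in [7]. The following construction shows that this bias can imitate a different sparse solution exactly.

**Proposition 6.** *Let $s\ge32(1+\gamma)^2$ and let $x$ satisfy (4). Obtain $x'$ from $x$ by moving a nonzero entry $x_i$ of smallest modulus to a position $j\notin S$. There is a Gaussian dictionary with*

$$\gamma\varsigma^2I\preceq\Sigma\preceq(1+C/\sqrt s)\,\gamma\varsigma^2I$$

*for which*

$$\hat b=\hat A(\theta x')+f',\tag{21}$$

*where $\gamma/(1+\gamma)<\theta<1$ and $f'$ is white Gaussian noise independent of $\hat A$. For all $m\ge m_*$, w.h.p. $S$ is not a solution of the sparse LS problem (1).*

*Proof:* Put $\kappa=1-\eta$ and $\nu=\|x-x'\|/\|x\|\le\sqrt{2/s}\le\eta/4$. Let

$$\theta=\kappa+\nu,\qquad y=\theta x'-\kappa x,\qquad z=x-\theta x'.$$

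Then $\|y\|\le2\nu\|x\|$. Since $x^Tx'=(1-\nu^2/2)\|x\|^2$, we also have

$$\frac{y^Tz}{\|x\|^2}=(\theta-\kappa)(1-\theta)-\theta(1+\kappa)\frac{\nu^2}2\ge\nu(\eta-2\nu)\ge\frac{\nu\eta}2.$$

The matrix $\Sigma=\kappa I+yy^T/(y^Tz)$ thus has its eigenvalues in $[\kappa,\kappa+8\nu/\eta]$. It satisfies $\Sigma z=\eta\theta x'$, that is, $\Sigma x=(\Sigma+\eta I)\theta x'$. These are the normal equations for the regression of $\hat b$ on $\hat A$, so joint normality gives (21). The entries of $f'$ have variance $\sigma'^2/m$, where $\sigma'^2\le\eta(1+\|x\|^2)$ by comparison with $\hat b-\hat Ax$.

Let $S'$ be the support of $x'$, and condition on $\hat A$. Measure the squared LS residuals of $S'$ and $S$ in excess of that of $S\cup S'$, in units of $\sigma'^2/m$. The first excess is a $\chi^2_1$ variable. The second is a noncentral $\chi_1^2$ variable with parameter

$$m\theta^2x_i^2\operatorname{dist}^2(\hat Ae_j,\operatorname{Im}\hat A_S)/\sigma'^2.$$

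The squared distance is w.h.p. at least $1/2$, because $\Sigma+\eta I\succeq I$ and $s=o(m)$. So the parameter is at least $c\,m\beta^2\to\infty$, and w.h.p. $S'$ has a smaller residual than $S$. ■

On this system, problems (1) and (2) w.h.p. have different supports for every $m\ge(1+\varepsilon)m_*$, and the TLS support is the correct one. The failure is not specific to (1). Relation (21) is an ordinary sparse regression with a well conditioned Gaussian matrix, so any method that solves that regression correctly returns $S'$ instead of $S$. There is no conflict with [2, 6]. The theorem of [2] requires the relative residual to shrink with $s$, while the recovery experiments of [2] and the theorem of [6] use independent columns.

## 3. A greedy algorithm for the TLS problem

For a shift $\mu\ge0$, define

$$F_\mu(\mathcal I)=\min_y\ \|\hat A_{\mathcal I}y-\hat b\|^2-\mu\|y\|^2.$$

When $\mu$ is the squared TLS value of $\mathcal I$, the minimizer is generically the TLS solution on $\mathcal I$ [17]. The algorithm in Table 1 scans a grid of shifts and runs a forward–backward search for each. A shift is abandoned as soon as a matrix $\hat A_{\mathcal I}^T\hat A_{\mathcal I}-\mu I$ that is not positive definite is met.

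The forward–backward idea and its style of analysis come from Zhang [18], and shifted quadratic criteria with known noise variance are used in [4, 9]. Here the TLS criterion makes the final choice, so only $s$ has to be supplied. The number of arithmetic operations and singular value computations is polynomial in $m$ and $n$.

**Table 1:** Greedy sparse TLS algorithm.

> Input: $\hat A$, $\hat b$, $s$
>
> 1\. for $j=0:m$
>
> &emsp;1.1. Set $\mu=j\|\hat Ae_1\|^2/m$, $\ \mathcal I=\emptyset$, $\ \tau=\max_l\,[F_\mu(\emptyset)-F_\mu(\{l\})]$
>
> &emsp;1.2. repeat $m^2$ times
>
> &emsp;&emsp;1.2.1. If adding a column lowers $F_\mu(\mathcal I)$ by more than $2\tau$, add the best one
>
> &emsp;&emsp;1.2.2. Else, if deleting a column raises $F_\mu(\mathcal I)$ by less than $\tau$, delete the best one
>
> &emsp;&emsp;1.2.3. Else store $\mathcal I$ and halve $\tau$
>
> Output: the stored support of size $s$ with smallest $\sigma_{\min}([\hat b\ \hat A_{\mathcal I}])$

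**Theorem 7.** *For fixed $\gamma>0$ and $L\ge1$ there are constants $K$ and $C_*$ with the following property. If a system with fixed or Gaussian dictionary satisfies (4) and (6), and $m\ge C_*m_*$, then w.h.p. the algorithm in Table 1 returns the unique solution of (2), which is $S$.*

*Proof:* By Theorem 5(a) with $\varepsilon=1/2$, it suffices to show that $S$ is stored. Put $R=4L/(1-\eta)$. Take $K\ge48R^2$ large enough for that theorem, and then take $C_*$ large.

By Lemma 1, w.h.p. the grid contains a shift $\mu$ with $|\mu-\hat\lambda|\le C/m$. By the same lemma, the principal submatrices of $M=\hat A^T\hat A-\mu I$ of order at most $Ks$ have their eigenvalues in $[(1-\eta)/2,\,2L]$. We study the run with this $\mu$. We multiply $F=F_\mu$, $M$ and $\tau$ by $2/(1-\eta)$, so that this interval becomes $[1,R]$.

*The minimizer on $S$.* Let $y^*$ attain $F(S)$. Let $g^*$ be half the gradient of the quadratic criterion at $y^*$, so $g^*_S=0$. Put $\omega=\min_{i\in S}|y_i^*|$. We claim that w.h.p.

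$$\|g^*\|_\infty\le\frac{\omega}{8R},\qquad \|y^*\|\le C\sqrt m\,\omega.\tag{22}$$

We use the notation of the "few errors" part of Theorem 5, where now $k_0\ge1$. The singular vector on $\{0\}\cup S$ is proportional to $w=v+\sigma d^*$, where $d^*$ minimizes (17) over $\mathcal V^0$. The stationarity conditions for $d^*$ and $\hat d$ give $|d^*-\hat d|\le C|\hat\lambda-\lambda|\,|d^*|$. By (16), $|d^*-\hat d|=o_P(1)$.

Given $X$, each entry of $\hat d$ is a centered Gaussian variable of variance at most one. Hence w.h.p. $\|w\|\le2$ and $|w_i|\ge\beta-2\sigma a_n$ on $S$. For a column $j\notin S$ of $\hat A$,

$$(Ze_j)^TZw=\sigma(\alpha-\lambda)\big(\ell(\tilde e_j)+\langle e_j,d^*-\hat d\rangle\big).$$

Since $|e_j|\le C$, all these numbers are w.h.p. at most $C\sigma a_n$ in modulus.

The eigenvalue bounds imply $w_0\ne0$. The vector $-w_S/w_0$ attains $F_{\hat\lambda}(S)$, and its gradient outside $S$ consists, up to a constant factor, of the numbers above divided by $w_0$. Changing the shift from $\hat\lambda$ to $\mu$ moves this vector, and each gradient entry, by at most $C/(m|w_0|)$. Finally, $1/m=o(\beta)$, $1/\beta\le C\sqrt m$ and $\sigma a_n/\beta\le C/\sqrt{C_*}$. This proves (22) for large $C_*$. The rest of the proof is deterministic.

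*Stable supports.* Call $\mathcal I$ *stable* for $\tau$ if neither 1.2.1 nor 1.2.2 applies. Suppose this is so, with $\tau\ge\omega^2/(16R)$ and $|\mathcal I|\le46R^2s$. Let $y$ attain $F(\mathcal I)$, with half gradient $g$, and put $z=y-y^*$.

Stability gives $g_j^2\le2R\tau$ for all $j$, and $y_j^2\ge\tau/R$ on $\mathcal I$. By (22), $|z_j|\ge2\|g^*\|_\infty$ on $\mathcal I\setminus S$, so $|z^Tg^*|\le\|z\|^2/2$. Since $Mz=g-g^*$ and $g_{\mathcal I}=0$, we obtain

$$\|z\|^2\le z^TMz\le\sqrt{8R\tau}\,\|z_{S\setminus\mathcal I}\|_1.\tag{23}$$

We have $\|z_{S\setminus\mathcal I}\|_1\le\|z\|^2/\omega$. So if $\tau<\omega^2/(8R)$, then (23) forces $z=0$ and $\mathcal I=S$. In any case (23) gives $z^TMz\le8Rs\tau$, and therefore

$$F(\mathcal I)-F(S)\le16Rs\tau,\qquad |\mathcal I|\le9R^2s.\tag{24}$$

*From one level to the next.* Suppose $\tau\ge\omega^2/(8R)$, and let the algorithm continue from this stable support with $\tau'=\tau/2$. Consider

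$$\Phi(\mathcal I)=F(\mathcal I)-F(S)+\tfrac32\tau'|\mathcal I|.$$

By (24), its initial value is at most $46R^2s\tau'$. Every addition or deletion lowers it by more than $\tau'/2$. As long as $|\mathcal I\cup S|\le Ks$, we have

$$F(\mathcal I)-F(S)\ge-|\mathcal I|\,\|g^*\|_\infty^2\ge-\tau'|\mathcal I|/4,$$

and so $\Phi(\mathcal I)\ge\tau'|\mathcal I|$. By induction the support never has more than $46R^2s$ elements, and the shift is not abandoned. A support stable for $\tau'$ is reached after at most $92R^2s$ moves.

*Number of levels.* The empty set is stable for every $\tau$ at least as large as the initial value $\tau_0$. Since $\emptyset\ne S$, the consequence of (23) shows that $\tau_0\ge\omega^2/(8R)$. On the other hand, $\tau_0\le\|My^*-g^*\|_\infty^2\le Cm\omega^2$ by (22). After $O(\log m)$ halvings, $\tau$ therefore lies in $[\omega^2/(16R),\,\omega^2/(8R))$. The stable support at that level is $S$, and it is stored after $O(s\log m)<m^2$ iterations. ■

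## 4. Conclusions

Under white Gaussian noise and a restricted gap condition, sparse TLS recovers the support at the minimax number of equations (Theorem 5), without knowing the noise level or the correlations between columns. At a fixed noise level and large sparsity, LS selection can fail where TLS succeeds (Proposition 6). Under a two-sided RIP, a greedy algorithm finds the exact sparse TLS solution within a constant factor of the threshold (Theorem 7).

The results are asymptotic, and the constants $K$ and $C_*$ produced by the proofs are large. Optimality is in the worst case over the class, so a method adapted to a particular dictionary may do better on it. For fixed dictionaries alone, the lower bound is proved only in the range of Theorem 5(c). We do not know whether the gap condition with $K=1$ suffices for the same threshold, or whether the exact constant can be reached in polynomial time.
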